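# Off the Grid: How Far an Any-Order Exactness Certificate Drifts under Perturbation

Claude

*Autonomous unpublished manuscript*

## Abstract

Integers of small total size are added in floating point without error, in any order. This float-safety lemma underlies recent exactness certificates for networks written by language models. We ask whether it is *stable*: if $n$ terms miss their integers by $\Phi$ in total, how far can the computed sum drift? The classical any-order bound allows $\Phi+O(n)$. We prove $4^j\Phi+O(j2^jn^{1/(j+1)})$ for every $j\ge1$, and give matching constructions. For $\Phi=n^\alpha$ with $\frac1{j+1}<\alpha<\frac1j$, the worst case multiplies the perturbation by $4^j+o(1)$, or by $2^j+o(1)$ for nonnegative terms. For $\Phi=1$ the worst drift is $4^{\sqrt{\log n}}$, up to logarithmic factors. The certificate survives perturbations below a quarter of the unit roundoff, and can fail at twice the unit roundoff. About $2\sqrt{\log n}$ spare bits are sufficient to recover the exact answer after a small perturbation, and in general necessary; the classical bound asks for $\log n$. We also show that at precision $p$ the worst error of any-order summation, relative to $\sum|x_i|$, grows like $n^{1/(p+O(1))}$. The classical bound grows linearly.

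## 1 Introduction

A network with small integer weights can be proved exact in the arithmetic it runs in. Bhattacharjee et al. (2026) do this for networks that a language model writes from a specification. Their main tool is a float-safety lemma: if the terms of a unit are integers on the layer's grid, with absolute values summing to at most $2^{24}$, then no float32 summation order rounds. One use they propose is a model that mixes exact and learned parts.

In such a model the terms will miss the grid slightly. The lemma then says nothing, and their fallback error bound charges every addition in full, however small the miss. This raises two questions. Does a sum that is almost on the grid stay almost exact in every order? And if not, how much can an order amplify the miss?

One rounding at most doubles the distance to a representable number, so one might expect a constant factor. But accumulators can feed one another, and each level multiplies the perturbation again. We determine how many levels $n$ terms can support.

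- **A stable certificate.** We give an explicit bound for every order, which is zero on the grid. Off the grid it replaces the factor $n$ of the classical bound by any root of $n$, at the price of a multiple of the perturbation (Theorem 1).
- **The law of amplification.** The worst amplification is a staircase with steps $4,16,64,\dots$, or $2,4,8,\dots$ for nonnegative terms. One formula gives the worst drift for all $1\le\Phi\le n$, up to logarithmic factors (Theorem 2).
- **Where the certificate breaks.** A perturbation of $M$ unit roundoffs can move the sum by about $4^{\sqrt{\log M}}$ whole grid units, and no further (Theorem 3). The same method gives the number of spare bits a unit needs (Corollary 1).
- **Long sums.** At fixed precision, the worst relative error over all orders grows like a small power of $n$ (Theorem 4).

## 2 Related work and what is new

**Exact sums on a grid.** The fact behind the float-safety lemma is standard. It drives error-free extraction (Rump et al., 2008), and CertiSum checks it at run time for low-precision training (Rhyner et al., 2026). These methods split off the bits that do not fit, or recompute. We study plain summation with those bits left in.

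**Bounds for any order.** Write $\hat s$ for the computed sum and $u$ for the unit roundoff. Jeannerod and Rump (2013) sharpened the textbook estimate (Higham, 2002) to
$$\Big|\hat s-\sum x_i\Big|\le(n-1)\,u\sum|x_i|\tag{1}$$
for every $n$ and every order. When $n$ is small compared with $1/u$, Lange and Rump (2019) lower the factor to the sharp value $(n-1)u/(1+(n-1)u)$. Mascarenhas (2016) proves this for sequential sums. His extremal examples feed one accumulator with terms that each lose half a spacing, and our constructions start from that pattern. None of these bounds uses closeness to a grid.

**Particular orders.** Better bounds are known for shallow trees and under random models of rounding (Hallman and Ipsen, 2022; Sao et al., 2026). They do not cover a worst-case order.

**Verification.** Szász et al. (2025) build neurons that detect the summation order and thereby defeat verifiers. Zhang et al. (2026) find order-independent bounds too loose to certify inference, and change the kernel instead.

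*Table 1. Any-order guarantees on the drift of a safe sum (Section 3).*

| | allows off-grid terms | zero on the grid | drift at $\Phi=1$ |
|---|---|---|---|
| float-safety lemma | no | yes | no bound |
| Jeannerod–Rump, Lange–Rump | yes | no | $O(n)$ |
| **Theorems 1 and 2** | yes | yes | $4^{\sqrt{\log n}}$, sharp up to log factors |

To our knowledge, the last row and the growth rate in Theorem 4 are new.

## 3 Arithmetic, perturbed sums and drift

**Arithmetic.** Fix a precision $p\ge5$ and put $u=2^{-p}$. A float is a number $m2^e$ with integers $e$ and $|m|\le2^p$. Each addition is rounded to nearest, with any rule for ties. An *order* is a binary tree whose leaves are the terms. We leave the exponent unbounded. Subnormal sums are exact, so our upper bounds also hold in IEEE arithmetic with gradual underflow and no overflow. Logarithms have base 2.

**Perturbed sums.** A perturbed sum is a list of floats $x_1,\dots,x_n$ with integer *nominal parts* $z_1,\dots,z_n$. For a network unit, the $z_i$ are the terms of the certified unit and the $x_i$ are the rounded terms actually added, both in grid units. Let $k$ count the indices with $x_i\ne z_i$. Define
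$$\text{defect }\ \Phi=\sum|x_i-z_i|,\qquad \text{drift }\ \Big|\hat s-\sum z_i\Big|,\qquad \text{load }\ \mu=u\,n^{1/(p-1)}\sum|x_i|.$$
The drift and the rounding error $|\hat s-\sum x_i|$ differ by at most $\Phi$.

The sum is *safe* if $\mu<1$. For $n<2^{p-1}$ it is enough that $\sum|x_i|\le2^{p-1}$, which is the size condition of the float-safety lemma with one bit to spare. Every list of floats becomes safe after scaling by a power of two.

**Worst case.** Let $D_4(n,\Phi)$ be the supremum of the drift over all orders and all safe sums with at most $n$ terms and defect at most $\Phi$. Let $D_2(n,\Phi)$ be the same for nonnegative terms. We call the subscript $b$ the *gain*. We call $n$ *admissible* if $2\le n\le2^{p-4}$ and, when $b=2$, also $n\le2^{p/2}$.

## 4 Theory: a stable certificate and its limits

Appendix A contains the proofs.

### 4.1 T1: a certificate that allows off-grid terms

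We first bound the size of partial sums. The ingredients are familiar from the proof of (1); the quasi-norm inequality is what we add.

**Lemma 1 (Size of a computed sum).** *Let $\sigma=1-1/p$. In every order, $|\hat s|^\sigma\le\sum|x_i|^\sigma$. Hence $|\hat s|\le n^{1/(p-1)}\sum|x_i|$.*

**Theorem 1 (Stable float safety).** *Take a safe sum. Let $b=2$ if its terms are nonnegative, and $b=4$ in general. For every order and every integer $j\ge0$,*
$$\Big|\hat s-\sum z_i\Big|\ \le\ b^j\,\Phi+4(j+1)\,b^{j/2}\,k^{1/(j+1)}\mu .$$

With $k=0$ the sum is exact. With $j=0$ we get a bound of the classical form, in which only the perturbed terms are counted.

The two gains arise as follows. An accumulator with spacing $H$ rounds a deviation just above $H/2$ up to $H$, which gives 2. With both signs, it can cross a power of two back and forth at little cost. A deviation just above $H/4$ then becomes $H/2$ on the fine side and $H$ on the coarse side, which gives 4. This is double rounding (Figueroa, 1995) within one format. The proof shows that using a third spacing requires a long excursion, whose effect is bounded by the load.

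### 4.2 T2: the law of amplification

**Theorem 2 (Worst drift).** *Let $b\in\{2,4\}$, let $n$ be admissible, and put $L=\log n$.*

*(a) Fix an integer $j\ge1$ and $\frac1{j+1}<\alpha<\frac1j$. As $n\to\infty$, uniformly in $p$,*
$$D_b(n,n^\alpha)=(b^j+o(1))\,n^\alpha .$$

*(b) For $1\le\Phi\le n$, put $\Lambda=\sqrt{(\log\Phi)^2+2L\log b}$. Then*
$$2^{-12}L^{-3/2}\,2^\Lambda\ \le\ D_b(n,\Phi)\ \le\ 11\,L^{1/2}\,2^\Lambda .$$

By (a), neither the factor $b^j$ nor the exponent $1/(j+1)$ in Theorem 1 can be lowered. By (b), a defect of one unit produces a drift of about $2^{\sqrt{2\log n}}$ with nonnegative terms, and about $2^{2\sqrt{\log n}}$ with both signs. In particular, no bound of the form $C\Phi+(\log n)^C$ holds.

### 4.3 T3: tiny defects

Let $p\ge9$ and write $\omega(\Phi)=D_4(2^{p-4},\Phi)$. This is the modulus of continuity of the float-safety lemma.

**Theorem 3 (Threshold at the unit roundoff).**

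*(a) If $\Phi<u/4$, then $\omega(\Phi)\le2\Phi$. For such sums the drift is zero whenever $\sum z_i\ne0$.*

*(b) $\omega(2u)\ge1/4$.*

*(c) For $4\le M\le2^p$, we have $\log\omega(Mu)=2\sqrt{\log M}+O(\log\log M)$, with an absolute implied constant.*

### 4.4 T4: long sums

Bound (1) is nearly attained when $nu$ is small. For long sums it is far from the truth.

**Theorem 4 (Growth of the any-order error).** *Let $\rho(n)$ be the supremum of $|\hat s-\sum x_i|/\sum|x_i|$ over all orders and all nonzero lists of at most $n$ floats. For every $n\ge1$,*
$$\tfrac12\,n^{1/(p+2)}-1\ \le\ \rho(n)\ \le\ n^{1/(p-1)}+1 .$$

## 5 Consequences

### 5.1 Where the certificate breaks in float32

Let $u=2^{-24}$. Add from left to right: first $1-u$ twice, then the pair $1-u,\ 2^t-1$ for $t=1,\dots,22$, and finally $1-u$. These 47 terms have nominal total $2^{23}+1$ and defect $25u<1.5\times10^{-6}$.

Before pair $t$ the accumulator holds $2^t(1-u)$. Adding $1-u$ gives $2^t+1-2^tu-u$, which rounds to $2^t+1-2^{t+1}u$. Adding $2^t-1$ then gives $2^{t+1}(1-u)$ exactly. The final term is the first half of this step with $t=23$, so the output is $2^{23}$. It is wrong by a whole unit.

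### 5.2 How many spare bits repair it

Say that a sum has $g$ *spare bits* if $\mu\le2^{-g}$. If the drift is below $1/2$, rounding the output to an integer restores the certified value. To guarantee this from (1), one needs about $\log n$ spare bits.

**Corollary 1 (Spare bits).** *Put $L=\log n$.*

*(a) If $\Phi\le4^{-\sqrt L}/8$ and $g\ge2\sqrt L+\log(\sqrt L+1)+4$, then the drift is at most $3/8$ in every order.*

*(b) For large $p$ and $n=2^{\lfloor p/2\rfloor}$, some sum of at most $n$ terms has defect at most $1/n$, has $2\sqrt L-O(\log L)$ spare bits, and drifts by 1 in some order.*

### 5.3 Size of the improvement

Take float32 with $n=k=2^{16}$, $\sum|x_i|=2^{23}$ and $\Phi=1$. Bound (1) allows a drift of about 32,768. Theorem 1 gives less than 1,584 (with $j=2$), and less than 595 for nonnegative terms (with $j=3$). For bfloat16 ($p=8$) and $n=2^{20}$, the factor in (1) is about 4,096, while Theorem 4 gives $\rho(n)<8.25$.

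## 6 Discussion and limitations

**Why a square root appears.** In our constructions, a level that carries a total drift $\Delta$ needs roughly $\Delta$ sub-accumulators per accumulator. The drift grows by a factor $b$ per level. So $j$ levels need roughly $b\cdot b^2\cdots b^j$ terms, and $j$ is of order $\sqrt{\log n}$. Theorem 1 shows that no other tree does substantially better.

**Limitations.** (i) The two sides of Theorem 2(b) differ by a factor $O(\log^2n)$. (ii) The upper bounds are explicit for every format, but the multi-level lower bounds are asymptotic. With our constants, float32 admits only $j=1$ in Proposition 1 below. (iii) The extremal trees are adversarial, and we make no claim about the orders that libraries use. (iv) For generic data $\Phi$ is of order $n$, and Theorem 1 does not improve on (1). (v) We treat a single sum of floats. Fused multiply–adds with inexact products, and truncating matrix units, are not covered.

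## Impact statement

These results say how much perturbation an exactness certificate tolerates. The constructions could be used to hide order-dependent behaviour in a network, and Corollary 1 gives a condition that guards a unit against this.

## References

- S. Bhattacharjee, M. T. Farazi, M. N. Uddin, T. Sabrina and C. M. R. Haider. Spec2Weights: Certifying networks that a language model writes from a specification. arXiv, November 2026.
- S. A. Figueroa. When is double rounding innocuous? *ACM SIGNUM Newsletter* 30, 1995.
- E. Hallman and I. C. F. Ipsen. Precision-aware deterministic and probabilistic error bounds for floating point summation. arXiv:2203.15928, 2022.
- N. J. Higham. *Accuracy and Stability of Numerical Algorithms*, 2nd edition. SIAM, 2002.
- C.-P. Jeannerod and S. M. Rump. Improved error bounds for inner products in floating-point arithmetic. *SIAM J. Matrix Anal. Appl.* 34, 2013.
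- M. A. Krasnosel'skii and A. V. Pokrovskii. *Systems with Hysteresis*. Springer, 1989.
- M. Lange and S. M. Rump. Sharp estimates for perturbation errors in summations. *Math. Comp.* 88, 349–368, 2019.
- W. F. Mascarenhas. Floating point numbers are real numbers. arXiv:1605.09202, 2016.
- S. Rhyner, Y. Gao, S. de Lasa, S. Durvasula and N. Vijaykumar. CertiSum: Bitwise-identical MXFP4 training across platforms and parallelism layouts. arXiv:2611.21584, 2026.
- S. M. Rump, T. Ogita and S. Oishi. Accurate floating-point summation part I: Faithful rounding. *SIAM J. Sci. Comput.* 31, 2008.
- P. Sao, N. Miniskar, P. Valero-Lara, K. Teranishi and S. Seal. A second-moment theory for floating-point reduction trees. arXiv:2607.18758, 2026.
- A. Szász, B. Bánhelyi and M. Jelasity. No soundness in the real world: On the challenges of the verification of deployed neural networks. ICML, 2025.
- Y. Zhang et al. Certunda: Certified rounding for bit-identical LLM inference across independent implementations. arXiv:2612.12468, 2026.

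## A Proofs

### A.1 Proof of Lemma 1

Let $x,y$ be floats with $|x|\ge|y|>0$, and put $t=|y|/|x|$. The error in rounding $x+y$ is at most $u|x+y|$. It is also at most $|y|$, because $x$ is a float. So
$$|\mathrm{fl}(x+y)|\le|x|\big(1+t+\min\{t,\,u+ut\}\big).$$
Since $(1+\xi)^\sigma\le1+\sigma\xi$, the inequality $|\mathrm{fl}(x+y)|^\sigma\le|x|^\sigma+|y|^\sigma$ follows once we show
$$\sigma\big(t+\min\{t,\,u+ut\}\big)\le t^\sigma .$$

For $t\le u$, the left side is at most $2t\le t^{-1/p}\,t=t^\sigma$. On $[u,1]$, the function $\sigma(t+u+ut)$ is affine and $t^\sigma$ is concave, so it suffices to check the endpoints. There we need $\sigma u(2+u)\le2u$ and $\sigma(1+2u)\le1$. Both follow from $2u\le1/p$.

Induction over the tree gives the first claim. Hölder's inequality gives the second, since $1/\sigma-1=1/(p-1)$. ∎

### A.2 Proof of Theorem 1

Let $s_v$ be the value computed at node $v$. Let $y_v$ be its value before rounding; at a leaf, $y_v=s_v$. Let $z_v,\phi_v,k_v,\mu_v$ be the contributions of the leaves below $v$ to $\sum z_i,\Phi,k,\mu$. The factor $n^{1/(p-1)}$ is the same in every $\mu_v$, so all four are additive. Put
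$$d_v=s_v-z_v,\qquad d_v^*=y_v-z_v .$$
At an internal node, $d_v^*$ is the sum of $d$ over the two children.

By Lemma 1, both $u|s_v|$ and $u|y_v|$ are at most $\mu_v<1$. Let $h_v=2^{\lfloor\log|y_v|\rfloor+1}u$ be the spacing of floats at $y_v$, with $h_v=0$ if $y_v=0$. Then
$$h_v\le2u|s_v|\le2h_v.\tag{2}$$
A nonzero $h_v$ is a power of two and is at most 1, so it divides $z_v$. Hence
$$d_v\text{ is a multiple of }h_v\text{ nearest to }d_v^*\qquad(d_v=d_v^*\text{ if }h_v=0).\tag{3}$$

**Lemma 2 (One accumulator).** *Let $v_0,\dots,v_r$ be nodes such that $v_i$ has children $v_{i-1}$ and $c_i$ for $1\le i\le r$. Then*
$$|d_{v_r}|\le|d^*_{v_0}|+b\sum_i|d_{c_i}|+2\mu_{v_0}+4\sum_i\mu_{c_i}.$$

*Proof.* Write $h_i=h_{v_i}$ and $a_i=2u|s_{v_i}|$. Put $H_0=h_0$, and let $H_i$ be the point of $[h_i,2h_i]$ nearest to $H_{i-1}$. This is the play operator of hysteresis theory (Krasnosel'skii and Pokrovskii, 1989). Each $h_i$ is zero or a power of two, so $H_i\in\{h_i,2h_i\}$. For nonnegative terms $h_i$ never decreases, so $H_i=h_i$. In both cases,
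$$H_i/b\le h_i/2.\tag{4}$$

*Step 1: the total increase of $H$ is small.* We claim that
$$(H_i-H_{i-1})_++(a_i-H_i)_+\ \le\ (a_i-H_{i-1})_+\ \le\ (a_{i-1}-H_{i-1})_++(a_i-a_{i-1})_+ .$$
Only the first inequality needs an argument, and it is trivial if $H_i=H_{i-1}$. If $H_i>H_{i-1}$, then $H_i=h_i\le a_i$ by (2), and equality holds. If $H_i<H_{i-1}$, then $H_i=2h_i\ge a_i$, and the left side is zero.

Since $s_{v_{i-1}}$ is a float, $|s_{v_i}-s_{v_{i-1}}|\le2|s_{c_i}|$. Thus $a_i-a_{i-1}\le4\mu_{c_i}$. Summing the claim and using $H_0\le a_0\le2\mu_{v_0}$ gives
$$H_0+\sum_i(H_i-H_{i-1})_+\le2\mu_{v_0}+4\sum_i\mu_{c_i}.\tag{5}$$

*Step 2: an upper envelope for the drift.* Let $\lceil d\rceil_H$ be the least multiple of $H$ that is at least $d$, with $\lceil d\rceil_0=d$. Put
$$\psi_i=\lceil d_{v_i}\rceil_{H_i},\qquad \psi_i'=\lceil d_{v_{i-1}}\rceil_{H_i}.$$
By (3), $\psi_0=d_{v_0}\le|d_{v_0}^*|+H_0$. The grids are nested, so $\psi_i'\le\psi_{i-1}+(H_i-H_{i-1})_+$.

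Suppose $H_i>0$ and let $\nu=\lfloor b|d_{c_i}|/H_i\rfloor$. By (4),
$$|d_{c_i}|<(\nu+1)H_i/b\le\nu H_i+h_i/2 .$$
So $d^*_{v_i}<\psi'_i+\nu H_i+h_i/2$. The number $\psi_i'+\nu H_i$ is a multiple of both $H_i$ and $h_i$. By (3) it is at least $d_{v_i}$, and therefore at least $\psi_i$. This gives
$$\psi_i\le\psi_i'+b|d_{c_i}|,$$
which is immediate when $H_i=0$.

Summing over $i$ and using (5) bounds $d_{v_r}$ from above. Property (3) is unchanged when all the $d$ and $d^*$ are negated, so the same bound holds for $-d_{v_r}$. ∎

**Lemma 3 (A tree of accumulators).** *Let $X$ be a set of nodes in the subtree of $w$. Suppose it contains $w$ and the parent of each of its other members. Let $m$ members have no child in $X$, and let $\partial X$ be the set of nodes outside $X$ whose parent is in $X$. Then*
$$|d_w|\le\sum_{\text{leaves }v\in X}\phi_v+b\sum_{c\in\partial X}|d_c|+4m\mu_w .$$

*Proof.* Call a member a *tip* if it has no child in $X$, and a *fork* if it has two. There are $m$ tips and $m-1$ forks. Partition $X$ into upward paths, each starting at a tip or a fork and continuing through members with exactly one child in $X$. The side nodes $c_i$ of these paths lie in $\partial X$.

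Apply Lemma 2 to each path, from the top down. At a fork, $|d^*|$ is at most the sum of $|d|$ at the tops of two lower paths. A tip is either a leaf, where $|d^*|=\phi$, or has both children in $\partial X$. This gives the first two terms.

It remains to add the loads. The forks contribute at most $2(m-1)\mu_w$. The tips and side nodes have disjoint subtrees, so together they contribute at most $4\mu_w$. Finally, $2m+2\le4m$. ∎

**Lemma 4 (Levels).** *Let $\kappa_v\ge0$ be additive over leaves, with total $\kappa$. Let $A\ge1$, and suppose that $\kappa_v<1$ implies $b|d_v|\le A\phi_v$. Then for every $j\ge0$ the drift is at most*
$$Ab^j\Phi+4(j+1)b^{j/2}\kappa^{1/(j+1)}\mu .$$

*Proof.* We may assume $\kappa\ge1$. Put $r_l=b^{\,l-j/2}\kappa^{1/(j+1)}$ and $T_i=r_0\cdots r_i$, so that $T_j=\kappa$. We prove by induction on $i$ that
$$\kappa_w\le T_i\quad\Longrightarrow\quad|d_w|\le Ab^i\phi_w+4\mu_w\sum_{l=0}^ib^{\,i-l}r_l .$$
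In Lemma 3, the leaves in $X$ and the subtrees at $\partial X$ partition the leaves below $w$. We use this in both steps.

Let $i=0$. If $\kappa_w<1$, the hypothesis suffices. Otherwise apply Lemma 3 to the nodes of the subtree with $\kappa_v\ge1$. The tips have disjoint subtrees, so $m\le\kappa_w\le r_0$. The hypothesis applies on $\partial X$.

Let $i\ge1$. If $\kappa_w\le T_{i-1}$, the previous case suffices. Otherwise apply Lemma 3 to the nodes of the subtree with $\kappa_v>T_{i-1}$. Then $m\le T_i/T_{i-1}=r_i$, and the previous case applies on $\partial X$.

At the root, with $i=j$, each of the $j+1$ summands equals $b^{j/2}\kappa^{1/(j+1)}$. ∎

If $k_v=0$, then $d_v=0$ by (3) and induction. So Lemma 4 with $\kappa_v=k_v$ and $A=1$ is Theorem 1. ∎

### A.3 The two constructions

For a power of two $t$, write $t^\uparrow=t(1+2u)$ for the next float. No addition below meets a tie.

**Proposition 1 (Cascades).** *Let $n$ be admissible and $L=\log n$. Let $j,q\ge1$ be integers and $K\ge1/8$ a power of two, with*
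$$2^8jq^2LK\,b^{j/2}\le n^{1/j}.\tag{6}$$
*Then $D_b(n,\,qK+\tfrac12)\ge b^jqK$.*

*Proof.* Let $\gamma$ be the power of two in $\big(\frac1{32jq},\frac1{16jq}\big]$. Put $R_i=b^iK/\gamma$. These are powers of two, and $R_0\ge2$. By (6), $j\le L/5$ and
$$N:=R_1\cdots R_j\le\big(64jqKb^{j/2}\big)^j\le n/(4qL)^j.\tag{7}$$
For each gain we build a block of level $j$ with drift $b^jK$, and then add $q$ copies.

**Both signs ($b=4$).** Put $N_i=R_{i+1}\cdots R_j$ and $t_i=4^iK/N_i$. A block of level $i$ will have nominal total 0. It will compute $t_i^\uparrow$ if $i<j$, and $t_j=4^jK$ if $i=j$. A block of level 0 is the single term $t_0^\uparrow$, with nominal part 0. Integer terms are their own nominal parts.

For level $i\ge1$, put $H=\gamma/N_i\le1/16$ and $P=2^{p-1}H$. Then
$$t_{i-1}=H/4,\qquad t_i=R_iH\le P/8 .$$
Also $H\ge4K/N\ge2/n$, so $P\ge16$. The spacing of floats is $H/2$ on $[P/2,P]$ and $H$ on $[P,2P]$.

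Start with the term $P-2$ and perform $R_i$ rounds. Before each round the value is $P-2+f$, where $f\in[0,1)$ is a multiple of $H$.

1. Add a block of level $i-1$. Its value is $(H/4)^\uparrow$, so the result is $P-2+f+H/2$.
2. Add $2+4u$, with nominal part 2. The exact sum is $P+f+H/2+4u$. Since $4u<uP=H/2$, it rounds to $P+f+H$.
3. Add $-3$ if $f+H=1$, and $-2$ otherwise. This is exact.

After the last round the value is $P-2+t_i-\lfloor t_i\rfloor$, and the nominal total is $P-2-\lfloor t_i\rfloor$. Add the negative of that integer. The result is exactly $t_i$. If $i<j$, also add $2ut_i$, with nominal part 0, to get $t_i^\uparrow$.

A block of level $j$ contains $N_i$ blocks of level $i$. Since $R_i\ge8$ for $i\ge1$, its number of terms is at most
$$N+\sum_{i=1}^jN_i(2R_i+3)\le3N+5N/7\le n/q .$$

Now take $q$ copies. Set aside $t_0$ from the defect of each level-0 term, which is $qK$ in total. Every term then has remaining defect at most $4u$. So the defect is at most $qK+4un\le qK+\frac14$.

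The starting and cancelling terms have total size at most $qj\,2^p\gamma\le2^{p-4}$. Every other term has size at most 3. So $\sum|x_i|\le2^{p-2}$, and the sum is safe.

**Nonnegative terms ($b=2$).** We allow fractional nominal parts for now and rescale at the end. A block of level $i$ will have nominal total 1 and will compute $1+(R_i+2)u$. At level 0 it is that single term.

For level $i\ge1$, put $r=R_{i-1}$, so that $R_i=2r$. Start with the term $\frac1{2r}+u$, with nominal part $\frac1{2r}$. For each power of two $t$ from $\frac1{2r}$ up to $\frac12$, add $r$ blocks of level $i-1$, each scaled by $t/r$. We claim that after $l$ of these $r$ blocks the value is
$$f_l=t(1+l/r)(1+2ru).$$

Each $f_l$ is a float. For $l<r$ it is a multiple of $2ut$ in $[t,2t)$, because $4r^2u\le n^2u\le1$. For $l=r$ it is the float $2t(1+2ru)$, which is $f_0$ for the next $t$. The starting term is $f_0$ for the first $t$.

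A scaled block has value $t/r+ut+2ut/r$. Adding it to $f_{l-1}$ gives the exact sum $f_l-ut(1-2/r)$, which is less than $ut$ from $f_l$. All floats from $t$ upward are multiples of $2ut$, so this sum rounds to $f_l$. The claim follows.

The last value is $1+R_iu$. Add $2u$, with nominal part 0, to finish the block.

The scale factors of the sub-blocks sum to less than 1, so each level increases the defect by at most $3u$. Level $j$ therefore has defect at most $(R_0+5j)u$. The numbers of terms satisfy
$$n_i=R_{i-1}(\log R_i)\,n_{i-1}+2\le LR_in_{i-1},$$
so $n_j\le L^jN\le n/q$. Every nonzero nominal part is a power of two and is at least $\prod_i(R_iR_{i-1})^{-1}\ge N^{-2}$.

Omit the last term $2u$ at level $j$, and scale by $2^p\gamma$. The nominal parts become integers, because (7) and $2^p\ge n^2$ give
$$2^p\gamma/N^2\ge(4qL)^2/(32jq)\ge1 .$$
The block now computes $2^p\gamma+2^jK$. Its nominal total is $2^p\gamma$ and its defect is at most $K+5j\gamma$. So $q$ copies have defect at most $qK+\frac12$, and total size at most $2^{p-4}+qK+\frac12\le2^{p-2}$. The sum is safe.

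**Adding the copies.** In both cases the value of a block is a multiple of $1/4$. Since $qb^jK=q\gamma R_j\le n$, the $q$ values total at most $2^{p-3}$. They are therefore added exactly, and the drift is $b^jqK$. ∎

### A.4 Proof of Theorem 2

(a) Theorem 1 gives the upper bound $b^jn^\alpha+O_j(n^{1/(j+1)})$.

For the lower bound, put $\Phi=n^\alpha$. Let $K$ be the power of two in $[\Phi/L,2\Phi/L)$, and let $q=\lfloor(\Phi-\frac12)/K\rfloor\le L$. Then $qK=(1-o(1))\Phi$. The left side of (6) is $O_j(L^2n^\alpha)$, so Proposition 1 applies for large $n$.

(b) Put
$$\beta=\log b,\qquad J=(\Lambda-\log\Phi)/\beta,\qquad F(x)=L/x-\beta x/2 .$$
The definition of $\Lambda$ gives $b^J\Phi=2^\Lambda$, $F(J)=\log\Phi$ and $0<J\le\sqrt{2L/\beta}$. It follows that $b^{J/2}n^{1/J}=2^\Lambda$. Theorem 1 with $j=\lfloor J\rfloor$ now bounds the drift by $(4J+5)2^\Lambda\le11\sqrt L\,2^\Lambda$.

For the lower bound, let $K$ be the power of two in $(\Phi/4,\Phi/2]$, so that $K+\frac12\le\Phi$. Put $j=\lfloor J-\log_b(2^8L^{3/2})\rfloor$. Then
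$$b^jK\ge2^{-12}L^{-3/2}2^\Lambda .$$
If $j\le0$, the single term $K$ with nominal part 0 has drift at least $b^jK$. Suppose $j\ge1$. On $(0,J]$ we have $F'\le-\beta$, so
$$n^{1/j}b^{-j/2}=2^{F(j)}\ge\Phi\,b^{J-j}\ge2^9KL^{3/2}\ge2^8jLK .$$
This is (6) with $q=1$, and Proposition 1 gives drift $b^jK$. ∎

### A.5 Proof of Theorem 3

(a) Use the notation of A.2, and consider any node $v$ with $\phi_v<u/4$. Let $e_v=(\sum|x_i-z_i|^\sigma)^{1/\sigma}$, with the sum over its leaves. By Hölder's inequality, $e_v\le2\phi_v<u/2$. Since $\sigma<1$, $e_v$ is at least the sum of $e$ over the two children. We show by induction that $|d_v|\le e_v$, and that $d_v=0$ if $z_v\ne0$.

We have $|y_v-z_v|\le e_v<u/2$, directly at a leaf and by induction elsewhere. Since $|y_v|<2^p$, the integer $z_v$ is a float. If $z_v\ne0$, every other float is at least $u$ away from it, so $s_v=z_v$.

Suppose $z_v=0$. At a leaf the claim is immediate. At an internal node, the two children have opposite nominal totals. If these are nonzero, both children are exact and $d_v=0$. If they are zero, each child's value equals its $d$, and the two-term case of Lemma 1 gives $|d_v|\le e_v$.

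(b) For a power of two $\delta\in[u,\frac14]$, we build a *seed* with nominal total 0 that computes $\delta^\uparrow$. Start with $u^\uparrow$, with nominal part 0. For $t=u,2u,4u,\dots,\delta/2$, the current value is $t^\uparrow$, and we add three terms.

1. Add the integer $t/u$. The spacing above it is $2t$, so the result is $t/u+2t$.
2. Add $-t/u$, which gives $2t$.
3. Add $4ut$, with nominal part 0, which gives $(2t)^\uparrow$.

The seed has at most $3p\le2^{p-4}$ terms. Its defect is $u+2u^2+4u(\delta-u)\le2u$, and its total size is at most $2\delta/u$. With $\delta=\frac14$ it is safe, which proves (b).

(c) By the proof of (a), Lemma 4 applies with $\kappa_v=4\phi_v/u$, $b=4$ and $A=8$. Put $\ell=\log(4M)$ and $j=\lfloor\sqrt\ell\rfloor$. Since $Mu\le1$, we obtain
$$\omega(Mu)\le(12+4\sqrt\ell)\,4^{\sqrt\ell}.$$

For bounded $M$, the lower bound follows from (b). For large $M$, put
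$$n'=\Big\lfloor\frac M{48\log M}\Big\rfloor,\qquad L'=\log n',\qquad j=\big\lfloor\sqrt{L'}-\log(32L'^2)\big\rfloor .$$
Then $3pn'\le2^{p-4}$, because $M\le2^p$. Also $32jL'2^j\le2^{\sqrt{L'}}\le n'^{1/j}$. This is (6) for $n'$, with $b=4$, $q=1$ and $K=\frac18$.

Take that construction and replace each of its $N$ level-0 terms by a seed with $\delta=t_0=1/(8N)\in[u,\frac14]$. The computed value is unchanged. There are at most $3pn'$ terms, and the defect is at most $4un'\le Mu$. The seeds have total size at most $2Nt_0/u=2^{p-2}$, so the sum is still safe. Its drift is $4^j/8$, and $j=\sqrt{\log M}-O(\log\log M)$. ∎

### A.6 Proof of Theorem 4

The upper bound follows from Lemma 1 and the triangle inequality.

For the lower bound, we can *expand* a term $t^\uparrow$ into a sum that computes it. Start with $(t/2)^\uparrow$. Add $(ut/2)^\uparrow$ a total of $2^{p-1}-1$ times. Each addition moves to the next float, ending at $t$. Then add $(ut)^\uparrow$, which gives $t^\uparrow$.

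Put $\tau=1/(p+3)$ and $\theta=2^\tau$. Give a term $t^\uparrow$ the weight $t^{1-\tau}$. An expansion multiplies its weight by
$$2^{\tau-1}+(2^{p-1}-1)(u/2)^{1-\tau}+u^{1-\tau}\ \le\ \frac\theta2+\frac{1+2u}{2\theta^2}.$$
The right side is at most 1 exactly when $2u\le(\theta-1)(1+\theta-\theta^2)$. For $p\ge5$ this holds, since $\theta-1\ge\tau\ln2$ and $1+\theta-\theta^2\ge0.9$. So expansion never increases the total weight.

Let $\varepsilon=(2/u)\,n^{-1/(1-\tau)}$. Then
$$\varepsilon^{-\tau}=(u/2)^\tau n^{1/(p+2)}\ge\tfrac12n^{1/(p+2)}.$$
If $\varepsilon\ge1$, the claimed lower bound is at most 0. Otherwise start from $1^\uparrow$ and expand terms with $t>\varepsilon$ until none remains.

The final terms satisfy $u\varepsilon/2<t\le\varepsilon$ and $\sum t^{1-\tau}\le1$. So there are at most $(u\varepsilon/2)^{\tau-1}=n$ of them, and $\sum t\le\varepsilon^\tau$. They are positive and compute $1^\uparrow$. Hence $\hat s/\sum x_i\ge\varepsilon^{-\tau}$. ∎

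### A.7 Proof of Corollary 1

(a) Apply Theorem 1 with $b=4$ and $j=\lfloor\sqrt L\rfloor$. The first term is at most $\frac18$. The second is at most $4(\sqrt L+1)4^{\sqrt L}2^{-g}\le\frac14$.

(b) Use the seeded construction of A.5(c), now with $n'=\lfloor n/(3p)\rfloor$ and the same formula for $j$. Since $p\le2L+1$, we have $j=\sqrt L-O(\log L)$.

Put $g=2j-3$, and multiply both $\gamma$ and $K$ by $2^{-g}$. This leaves every $R_i$ and $N_i$ unchanged, and multiplies every $H$, $P$ and $t_i$ by $2^{-g}$. The construction needs only two lower bounds on these quantities, namely $P\ge16$ and $t_0\ge u$. Both still hold for large $p$, because $t_0\ge2^{-g}/n\ge8u$ and $P\ge2t_0/u$.

There are at most $3pn'\le n$ terms. The drift is $4^j2^{-g}/8=1$, and the defect is at most $4un'\le1/n$. Finally,
$$\sum|x_i|\le2^{p-g}\big(\tfrac1{16}+\tfrac14\big)+3n'\le2^{p-g-1},$$
so $\mu\le2^{-g}$. ∎
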